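# Unavoidable shortfall in the charging scheduling problem for fleet batteries: near-linear hardness, and an additive approximation scheme for bounded price ratios

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Swappable batteries are charged at depots where staff can switch only $\gamma$ ports after each of $T$ time periods. Fotedar et al. (2025) modelled this operation and proposed a Lagrangian method that has no worst-case guarantee. We ask how many batteries of a feasible instance a polynomial-time method must leave out if it respects all port, deadline and switching limits. For every fixed $\gamma$, it is NP-hard to leave out fewer than $T\,2^{-C\sqrt{\log T}}$, where $C$ is a constant. This holds for batteries with exact charging times, even with one deadline, a constant price and unlimited ports. Linear programming leaves out fewer than $3T$, so the exponent of $T$ is optimal. For every fixed $\varepsilon>0$ and positive prices of bounded ratio, we also give a randomized polynomial-time algorithm that leaves out at most $\varepsilon\gamma T$ batteries. It pays at most the optimal electricity cost of charging the whole fleet. Under the randomized Exponential Time Hypothesis, the exponent in the running time of such a scheme cannot be polynomial in $1/\varepsilon$. Both sides rest on additive combinatorics: Behrend's construction gives the lower bound, and arithmetic regularity gives the algorithm.

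## 1. Introduction

Shared e-scooter fleets return their depleted batteries to a depot for charging. The operator wants to charge when electricity is cheap, but each battery is plugged and unplugged by hand, so only a limited number of ports can be attended to at a time. Fotedar et al. (2025) call the resulting problem the Discrete-Charging Scheduling Problem (D-CSP).

In their experiments, finding any feasible schedule is a large part of the difficulty. Two general-purpose solvers, and several variations of their own algorithm, return nothing on the largest instances. An operator in that position would charge as many batteries as possible and set the others aside. We call the number set aside the *shortfall*. In this paper, we study how far better algorithms can reduce it.

The switching limit makes this a question about sums of integers. A battery that is plugged in at time $a$ and needs $p$ uninterrupted periods must be unplugged at time $a+p$, and each time can be used only $\gamma$ times. A busy depot must therefore contain many disjoint solutions of $a+p=e$ in a short range.

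### 1.1. Literature Review

**Battery charging scheduling**

Raviv (2012) schedules a swapping station with a penalty for unmet demand. Cho et al. (2026) use a decomposition over battery paths for a station with time-of-use prices. The switching limit resembles the common server of Hall et al. (2000). Hasani and Werner (2026) treat a server that both loads and unloads two machines, with makespan as the objective.

We know of no published approximation guarantee or inapproximability result for the D-CSP. The hardness argument of Fotedar et al. (2025, Prop. 4.2) concerns a Lagrangian subproblem. It starts from a knapsack model with unit weights that can be solved by sorting, so we do not rely on it.

**Numerical matching and rounding methodologies**

Numerical matching is strongly NP-hard (Garey and Johnson, 1979). It remains so with distinct numbers (Hulett et al., 2008), and when two of the three sets are intervals (Yu et al., 2004). The constant-gap reductions known to us use numbers of cubic size. See Chen and Hall (2026), and arXiv:2612.12535, which also uses the construction of Behrend (1946). A cubic range would give a shortfall of order only $T^{1/3}$. We obtain a range of $n^{1+o(1)}$ by combining Behrend's convexity argument with a routing network. Each tool has been used in reductions before, for example by Abboud et al. (2019) and by Polishchuk and Spielman (1994), respectively.

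Our algorithm uses the dependent rounding of Chekuri et al. (2011), a form of the arithmetic regularity lemma of Green (2005), and the nibble of Rödl (1985). Combining regularity with the nibble is the idea of Haxell and Rödl (2001) for packings in dense graphs. Alon et al. (2009) prove a pair of bounds of a similar shape for edge deletion.

### 1.2. Contributions

- For every fixed $\gamma$ and exact charging times, we prove that a shortfall below $T\,2^{-C\sqrt{\log T}}$ is NP-hard to achieve (Theorem 4.1). A standard argument achieves $3T-2$ (Proposition 3.2).
- We construct instances on which the relaxation over battery paths is feasible, while every schedule has a shortfall of that size (Corollary 4.1.1). This needs no complexity assumption.
- For feasible instances with positive prices of bounded ratio, we achieve shortfall $\varepsilon\gamma T$ in randomized polynomial time, within the optimal electricity cost (Theorem 5.1). For such prices and fixed $\gamma$, the hardness bound therefore cannot be raised to $\Omega(T)$ unless NP = RP.
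- Under the randomized Exponential Time Hypothesis, we show that no such scheme has a running-time exponent as small as $(1/\varepsilon)^{c\log(1/\varepsilon)}$, for some $c>0$ (Corollary 4.1.2).

### 1.3. Outline

Section 2 defines the problem, and Section 3 gives a model without port indices. Section 4 proves the lower bounds. Section 5 develops the algorithm, with two technical proofs deferred to the appendices. Section 6 discusses limitations.

## 2. Problem statement

The horizon consists of periods $1,\dots,T$. *Boundary* $t$ is the end of period $t$, and boundary $0$ is the start of the horizon. Table 1 lists the input. Logarithms have base 2.

**Table 1**
Notation

| Parameter | Description |
|---|---|
| $B$, $N$ | numbers of batteries and of identical ports |
| $p_j\ge1$, $d_j\le T$ | integer requirement and deadline of battery $j$ |
| $c_t\ge0$ | electricity price in period $t$ |
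| $\gamma\ge1$ | integer limit on the switchings at one boundary |

A *charging set* for battery $j$ is a set $S\subseteq\{1,\dots,d_j\}$ of periods, with cost $c(S):=\sum_{t\in S}c_t$. An *exact* battery needs $|S|=p_j$. A *flexible* battery has $d_j=T$ and needs $|S|\ge p_j$. These are constraints (2c) and (2b) of Fotedar et al. (2025), whose last demand window holds the flexible batteries.

A port holds at most one battery in each period. It is *switched* at boundary $t\in\{1,\dots,T-1\}$ if its contents in periods $t$ and $t+1$ differ.

**Problem Statement 1** (D-CSP with shortfall). *A partial schedule assigns charging sets and ports to some of the batteries, with at most $\gamma$ switched ports at each boundary $1,\dots,T-1$. Its shortfall is the number of remaining batteries. An instance is feasible if shortfall zero is possible, and $z^*$ is then the least electricity cost with shortfall zero. Given a feasible instance, find a partial schedule of cost at most $z^*$ with small shortfall.*

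We do not consider the secondary objective of the D-CSP, which is the total number of switchings.

## 3. Mathematical model

A set $S$ has a *loading* at boundary $t\in\{1,\dots,T-1\}$ if $t\notin S$ and $t+1\in S$. It has an *unloading* there if $t\in S$ and $t+1\notin S$. These are the two *kinds* of *event*.

**Observation 3.1.** *A family of charging sets can be assigned to ports if and only if each period lies in at most $N$ sets and each boundary has at most $\gamma$ events of each kind.*

*Proof.* Events of one kind at one boundary occur on distinct switched ports, so the conditions are necessary. Conversely, leave continuing batteries in place, and put new batteries first on the ports just vacated. The number of switched ports is then the larger of the two event counts. □

### 3.1. The relaxation over battery paths

With one variable for each battery and each of its charging sets, we obtain

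$$
\begin{aligned}
\min\ &\sum_{j,S}c(S)\,x_{jS}\\
\text{s.t. }&\sum_S x_{jS}=1&&\text{for each battery }j,\\
&\sum_{j}\sum_{S\ni t}x_{jS}\le N&&\text{for each period }t,\\
&\sum_j\ \sum_{S\text{ has event }(\sigma,t)}x_{jS}\le\gamma&&\text{for each kind }\sigma\text{ and boundary }t,\\
&x\ge0.
\end{aligned}\tag{1}
$$

The following counting argument goes back to Manne (1958).

**Proposition 3.2** (Linear shortfall). *For a feasible instance, a partial schedule with cost at most $z^*$ and shortfall at most $3T-2$ can be found in polynomial time.*

*Proof.* The charging sets of a battery are the paths of an acyclic network whose nodes record the period, the charge received, and whether the battery is plugged in. Solve (1) in arc variables, decompose the flows into paths, and take a basic optimal solution on those paths. It has at most $B+3T-2$ positive variables. Omit the at most $3T-2$ batteries that have more than one. □

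## 4. A near-linear lower bound on the shortfall

**Theorem 4.1** (Hardness). *There is a constant $C$ such that, for every fixed $\gamma\ge1$, it is NP-hard to distinguish feasible instances from instances in which every partial schedule has shortfall at least $T\,2^{-C\sqrt{\log T}}$. This holds when all batteries are exact with deadline $T$, all prices equal $1$, and $N=B$.*

We first prove a gap for numerical matching and then transfer it to the depot.

### 4.1. Numerical matching in a near-linear range

Let $A$ and $E$ be sets of integers in $[-U,U]$, and let $P$ be a multiset of such integers, with $|A|=|P|=|E|$. A *packing* is a family of disjoint triples $(a,p,e)\in A\times P\times E$ with $a+p=e$.

**Proposition 4.2** (Gap for small numbers). *For some constant $C'$, with $U$ given in unary, it is NP-hard to distinguish inputs that have a packing of size $|P|$ from inputs whose packings all have size at most $|P|-U\,2^{-C'\sqrt{\log U}}$.*

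*Proof.* Consider three-dimensional matching with three parts of size $n$, where each element lies in one, two or three triples. For some $\delta_0>0$, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings have at most $(1-\delta_0)n$ triples (Petrank, 1994).

The *defect* of a set system is the least number, over all subfamilies, of elements that are not covered exactly once. Suppose a subfamily of triples has $k$ such elements. Deleting its triples through them leaves a matching that misses at most $7k$ elements. Hence the defect is $0$ in the first case and $\Omega(n)$ in the second.

*Step 1: subdivision.* Put $D:=\lceil\sqrt{\log n}\rceil$ and $q:=\lceil(3n)^{1/D}\rceil$. Give the elements of the three parts the *offsets* $\tau=1,1,-2$.

For each triple $Q$ and each $u\in Q$, replace $u$ in $Q$ by a new element $v_1$. Add the pairs
$$\{v_1,v_2\},\ \{v_2,v_3\},\ \dots,\ \{v_{2D},u\},$$
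where the $v_i$ are new and $\tau(v_i):=(-1)^{i-1}\tau(u)$. The offsets in every set now sum to zero.

If all $v_i$ are covered exactly once, then the last pair is selected exactly when $Q$ is. So the defect does not decrease, and exact covers extend to the new system.

*Step 2: addresses and colours.* Give the triples distinct addresses in $\{1,\dots,q\}^D$, and do the same for the original elements. By König's edge-colouring theorem, the original incidences split into three matchings. Each matching extends to a permutation of the addresses.

Every such permutation is a product of $2D-1$ permutations that each alter only one coordinate (Beneš, 1965). The factors are found in polynomial time by repeated bipartite edge colouring. Follow these factors along the subdivided incidences, and stay at the final address once it is reached. Every set and element now has an address, and each address is used $O(D)$ times. The addresses of a set and any of its elements differ in at most one coordinate.

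For a set or element $o$ with address $v$, put $\phi(o):=(v,\|v\|^2)\in\mathbb Z^{D+1}$. By strict convexity,
$$\phi(o')+\phi(o'')=2\phi(o)\quad\Longrightarrow\quad o,o',o''\text{ have the same address}.\tag{2}$$

Colour the sets so that sets with the same address have different colours. Colour the elements likewise, and also let the colour of $u$ record $\{\phi(u)-\phi(Q):Q\ni u\}$. There are at most $Dq^2$ possible differences, so $(Dq)^{O(1)}$ colours suffice.

*Step 3: items.* Take free generators $g_Q$, $g_{Q,i}$ ($i=1,2,3$) and $g_u$ of an abelian group, indexed by the *colours* of $Q$ and $u$. For a set $Q=(u_1,\dots,u_r)$, put $s_i:=\tau(u_1)+\dots+\tau(u_i)$. Then $s_0=s_r=0$, and $s_1,\dots,s_r$ are distinct. For $1\le i\le r$ and $b\in\{0,1\}$, define

$$
\begin{aligned}
A:\quad&a_{Q,i}=(g_Q,\ \phi(Q),\ s_i),\qquad a'_{Q,i}=(g_Q+g_{Q,i}-g_{u_i},\ 2\phi(Q)-\phi(u_i),\ s_{i-1}),\\
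P:\quad&p_{Q,i}=(g_{Q,i},\ \phi(Q),\ 0),\qquad p^b_u=(g_u,\ \phi(u),\ b\,\tau(u)),\\
E:\quad&e^b_{Q,i}=(g_Q+g_{Q,i},\ 2\phi(Q),\ s_{i-1+b}).
\end{aligned}
$$

Each element $u$ has one copy of $p^0_u$ and $\deg(u)-1$ copies of $p_u^1$, as with the actual and dummy items of Garey and Johnson (1979). Thus $|A|=|P|=|E|$. Writing $a_{Q,0}:=a_{Q,r}$, we have
$$a_{Q,i-1+b}+p_{Q,i}=e^b_{Q,i},\qquad a'_{Q,i}+p^b_{u_i}=e^b_{Q,i}.\tag{3}$$

These are the only solutions of $a+p=e$. Indeed, the first components leave two cases.

- Suppose $a_{Q',i'}+p_{Q'',i''}=e^b_{Q,i}$. Then the three sets have the same colour, and $i''=i$. By (2), they have the same address, so they are equal. The last component then identifies $a_{Q,i-1+b}$.
- Suppose $a'_{Q',i'}+p^{b'}_{u''}=e^b_{Q,i}$, and let $u'$ be element number $i'$ of $Q'$. Then $i'=i$, the sets $Q,Q'$ have the same colour, and so do $u',u''$. Hence some $Q''\ni u''$ satisfies $\phi(u'')-\phi(Q'')=\phi(u')-\phi(Q')$. The second components now give $\phi(Q')+\phi(Q'')=2\phi(Q)$. By (2), $Q'=Q$ and $\phi(u'')=\phi(u')$, so $u''=u'$. The last component gives $b'=b$.

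In (3), the items from $P$ and $E$ determine the item from $A$. Two equal vectors in $A$ would therefore create a further solution, so the vectors in $A$ are distinct. The same argument applies to $E$.

*Step 4: integers.* The first component of $a+p-e$ is a signed sum of at most six generators. Greedily assign the generators positive integers of size $(Dq)^{O(1)}$, so that no nontrivial sum of this form vanishes.

Each item then has $D$ coordinates of size $O(q)$ and three of size $(Dq)^{O(1)}$. Encode it in mixed radix, with each radix more than three times the largest absolute value in its coordinate. This preserves the solutions of $a+p=e$ and creates no others. We may therefore take
$$n\le U\le O(q)^D(Dq)^{O(1)}=n\,2^{O(\sqrt{\log n})}.$$

*Step 5: the gap.* Given an exact cover, use the first equation in (3) with $b=1$ for selected sets and $b=0$ for the others. At the incidences of each element $u$, this leaves one item $e^0$ and $\deg(u)-1$ items $e^1$. The second equation packs them, so all items are used.

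Conversely, take a packing of size $|P|-k$. Call $Q$ *complete* if all its items $p_{Q,i}$ are used. The equations involving these items form an even cycle, so a complete set uses the same $b$ for all $i$. Select the complete sets with $b=1$.

Suppose all sets through $u$ are complete and all items $p_u^b$ are used. These items take the $\deg(u)$ leftover members of $E$, exactly one of which has $b=0$. So $u$ is covered exactly once. At most $3k$ elements fail the supposition, and hence the defect is at most $3k$. A defect of $\Omega(n)$ thus forces $k=\Omega(n)$. □

### 4.2. From numerical matching to the depot

The difficulty is that every boundary is available and every battery may be interrupted. We remove both freedoms with padding batteries that use up almost all events.

*Proof of Theorem 4.1.* Given $A,P,E,U$, put
$$T:=14U,\qquad X:=\{6U+e:e\in E\}\cup\{10U-a:a\in A\}\subseteq[5U,7U]\cup[9U,11U].$$
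For each $p\in P$, create a *main* battery with requirement $2U+p\in[U,3U]$. For each $\ell\in\{1,\dots,T-1\}$, create $2\gamma-1_X(\ell)$ *padding* batteries with requirement $\ell$.

Give the *label* $\ell$ to unloadings at boundary $\ell$ and to loadings at boundary $T-\ell$. At most $2\gamma$ events can have a given label. A charging set with exactly one event is an initial or final part of the horizon, and the label of that event equals the size of the set.

Suppose there is a packing of size $|P|$. For each triple, charge the main battery from boundary $4U+a$ to boundary $6U+e$. This uses each label in $X$ once. Each padding battery takes one of the remaining events with its label, so the instance is feasible.

Conversely, take a partial schedule with shortfall $k$. Let $n_\ell$ count its batteries with requirement $\ell$ and exactly one event. Then
$$\Delta_\ell:=2\gamma-1_X(\ell)-n_\ell\ge0.$$
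For $\ell\notin X$, this follows from the switching limit. For $\ell\in X$, it follows from the number of batteries with that requirement. Put $\Delta:=\sum_\ell\Delta_\ell$.

The other scheduled batteries number $|P|-k+\Delta$. Each has at least two events, and together they have at most $2|P|+\Delta$. Among these batteries, discard:

- those with three or more events, of which there are at most $2k-\Delta$;
- at most $\Delta$ more, so that the remaining labels are distinct members of $X$;
- at most $\Delta$ more, so that the remaining requirements form a submultiset of the main requirements.

At least $|P|-3k$ batteries remain. One with labels $\ell,\ell'$ has requirement $\ell+\ell'$ if it is idle between its two events, and $\ell+\ell'-T$ otherwise. The first value is at least $10U$, which is too large. The second lies in $[U,3U]$ only if the labels are $6U+e$ and $10U-a$, and it then equals $2U+e-a$.

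We obtain a packing of size at least $|P|-3k$. Proposition 4.2 completes the proof. □

**Corollary 4.1.1** (Gap of the relaxation). *There is a constant $C$ such that, for every $\gamma$, there are instances with arbitrarily large $T$ for which (1) is feasible and every partial schedule has shortfall at least $T\,2^{-C\sqrt{\log T}}$.*

*Proof.* Apply both constructions to $n/2$ disjoint copies of the triple system $\{000,011,101,110\}$. Any two triples in one copy meet, so a matching has at most $n/2$ triples. This gives the shortfall bound.

Every element has degree two, so every item occurs in exactly two equations of (3). Give weight $1/2$ to the charging set of each equation, and place the padding batteries as before. This satisfies (1). □

The randomized Exponential Time Hypothesis states that 3-SAT on $m$ variables has no randomized algorithm with running time $2^{o(m)}$.

**Corollary 4.1.2** (Dependence on the accuracy). *Under this hypothesis, there is $c>0$ with the following property. No randomized algorithm achieves shortfall $\varepsilon T$ on all feasible instances $I$ with $\gamma=1$ and unit prices, for all small $\varepsilon$, in time $|I|^{(1/\varepsilon)^{c\log(1/\varepsilon)}}$.*

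*Proof.* Theorem 4.1 turns a formula on $m$ variables into an instance with $T\le|I|\le m^a$, where $a$ is a constant. The accuracy $\varepsilon:=2^{-1-C\sqrt{a\log m}}$ separates its two cases. For small $c$ and large $m$, the exponent $2^{c\log^2(1/\varepsilon)}$ is at most $\sqrt m$. Satisfiability would then be decided in time $2^{O(\sqrt m\log m)}$. □

## 5. Recovering schedules with small shortfall

**Theorem 5.1** (Additive approximation scheme). *Fix $\varepsilon>0$ and $\rho\ge1$. There is a randomized polynomial-time algorithm with the following property. Given a feasible instance with positive prices and $\max_tc_t\le\rho\min_tc_t$, it returns, with probability at least $1/2$, a partial schedule with cost at most $z^*$ and shortfall at most $\varepsilon\gamma T$.*

The algorithm cuts charging sets into parts that are edges of a graph, and rounds a fractional solution to a matching. For sets with little freedom, the parts have few possible interfaces and can be reassembled. The other sets have enough freedom to be moved onto the events that the matching reserves for them.

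We assume $\varepsilon<1/2$ and prove the bound $8\varepsilon\gamma T$, which suffices after rescaling $\varepsilon$.

### 5.1. Preprocessing

If $\gamma\ge3/\varepsilon$, we use Proposition 3.2. So assume $\gamma<3/\varepsilon$, and scale the prices to lie in $[1,\rho]$.

If $B>2\gamma T$, some battery in an optimal schedule has no event and is charged throughout. If a battery has $p_j=T$, it is such a battery. Otherwise the battery is flexible, and by exchanging charging sets we may take it to be a flexible battery of largest requirement. Fix its schedule, delete one port, and repeat. We may thus assume $B\le2\gamma T$. We may also assume $B>2\varepsilon\gamma T$, since otherwise the empty schedule suffices.

Suppose $N$ or $T$ is bounded by a constant. Omit the batteries with $p_j>N/\varepsilon$, of which there are at most $\varepsilon T$. The remaining requirements are bounded, and a dynamic program running backwards in time solves the remaining instance exactly. Its state counts the batteries with $d_j\ge t$ by residual requirement, by flexibility, and by whether they are plugged in. There are polynomially many states and transitions.

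Hence we may assume that $N$ and $T$ are large. Put $K:=\lceil1/\varepsilon\rceil$ and choose
$$\varepsilon,\ 1/\rho\ \gg\ \eta\ \gg\ \zeta\ \gg\ 1/N,\ 1/T,$$
where each quantity is sufficiently small in terms of those to its left. In this section, constants in $O(\cdot)$ depend only on $\varepsilon$.

### 5.2. A link reformulation

Create $\gamma$ *tokens* for each kind of event at each boundary. A *plan* consists of a battery $j$, a charging set $S$ with at most $K$ events, and a token for each event. There are polynomially many plans.

The *pieces* of $S$ are its maximal intervals. Its $i$th *gap* is the idle stretch before piece $i$, so the first gap may be empty. A piece or gap holds the tokens at its ends.

Each plan has the first type in Table 2 whose condition it meets, and is cut into at most $K+1$ *links*. Where the table specifies a *joint* between consecutive links, the joint has a *state* and an integer *key*. States of different types are regarded as different.

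**Table 2**
Links and joints

| Type | Condition | Links, in order | State after link $i$ | Key |
|---|---|---|---|---|
| short | $\lvert S\rvert\le\eta T$ | each piece; the battery | $i$ and the total length of the first $i$ pieces | end of piece $i$ |
| simple | at most one event | the whole plan | no joint | |
| tight | $d_j-\lvert S\rvert\le\zeta T$ | each gap; the battery with the token ending $S$, if any | $i$ and the total length of the first $i$ gaps | end of gap $i$ |
| flexible | two events, $j$ flexible | both tokens; the battery | one common state | $-\lvert S\rvert$ |
| popular | two events, more than $1/\zeta$ batteries have requirement $p_j$ | both tokens; the battery | $p_j$ | $\max S$ |
| loose | all other plans | each token alone; the battery | no joint | |

There are $O(\eta T)$ short states and $O(\zeta T)$ other states.

A joint is the *exit* of the link before it and the *entry* of the link after it. An exit may be *attached* to an entry, possibly from another plan, if their states agree and the key of the exit is at most that of the entry. A *chain* is a sequence of attached non-loose links whose first link has no entry and whose last link has no exit.

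**Observation 5.2.** *A chain defines a charging set for the battery in its last link, and it holds a token for every event of that set.*

*Proof.* Let $(j,S)$ be the battery and set of the plan of the last link.

In a short chain, the keys put the pieces in order, separated from each other and ending by $d_j$. The states make their total length $|S|$. In a tight chain, the same reasoning puts the gaps in order inside $\{1,\dots,\max S\}$, and removing them leaves $|S|$ periods.

In the two-event types, let $S'$ be the set of the first link. A flexible chain has $|S'|\ge|S|$. A popular chain has $|S'|=p_j$ and $\max S'\le\max S$. A simple chain is a whole plan. □

To track the use of ports, give each link a *profile* in $\{-1,0,1\}^T$:

- A piece has its indicator vector, and a gap has minus its indicator vector.
- The last link of a tight plan has the indicator of $\{1,\dots,\max S\}$.
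- The first link of a simple, flexible or popular plan has the indicator of $S$.
- A loose loading at $t$ has the indicator of $\{t+1,\dots,T\}$, and a loose unloading has its negative.
- The battery link of a loose plan with $1\in S$ has the all-ones vector.

All other profiles are zero. The profiles in a plan or chain sum to the indicator of its charging set.

Form a multigraph whose vertices are the tokens and batteries, with one edge for each link of each plan. Links holding fewer than two vertices receive private extra vertices. We solve, over plans $\pi$,

$$
\begin{aligned}
z:=\min\ &\sum_\pi c(S_\pi)\,x_\pi\\
\text{s.t. }&\sum_\pi x_\pi\ge B-2\varepsilon\gamma T,\qquad\sum_{\pi:\,t\in S_\pi}x_\pi\le N\quad(1\le t\le T),\\
&\text{the vector giving each link of }\pi\text{ the value }x_\pi\text{ lies in the matching polytope.}
\end{aligned}\tag{4}
$$

This takes polynomial time, since the matching polytope can be separated in polynomial time (Grötschel et al., 1981). In an optimal schedule, at most $2\varepsilon\gamma T$ batteries have more than $K$ events. The others give a solution of (4), so $0<z\le z^*$.

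Set $x_\pi:=0$ whenever $|S_\pi|>N/\varepsilon$ or $c(S_\pi)>z/(\varepsilon T)$. This removes total weight at most $2\varepsilon T$. Afterwards,
$$\text{if a non-short plan has positive weight, then }N\ge\varepsilon\eta T\text{ and }z\ge\varepsilon\eta T^2.\tag{5}$$

### 5.3. Rounding and reassembling

**Proposition 5.3** (Chekuri et al., 2011). *Fix $0<\varepsilon<1/2$. Given $x$ in the matching polytope of a graph, a randomized polynomial-time algorithm returns a matching $M$ that contains each edge $e$ with probability $(1-\varepsilon)x_e$. For weights $a_e\in[0,1]$, put $a(M):=\sum_{e\in M}a_e$ and $\mu:=\mathbb E\,a(M)$. Then, for all $u>0$,*
$$\Pr[|a(M)-\mu|\ge u]\le2\exp(-c_\varepsilon\min\{u^2/\mu,u\}),$$
*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

Integrating the tail, and separating positive from negative weights, gives
$$\mathbb E\big(a(M)-\mathbb E\,a(M)\big)^4=O\Big(\big(1+\textstyle\sum_e|a_e|x_e\big)^2\Big)\qquad\text{for }a_e\in[-1,1].\tag{6}$$

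To handle parallel edges, merge them and round. Then choose independently within each selected bundle, in proportion to $x$. The conditional mean of $a(M)$ is a linear function of the merged matching. The conditional fourth central moment is $O(1+v^2)$, where $v$, the conditional mean of $\sum_{e\in M}|a_e|$, is another such function. So (6) remains valid.

Apply this rounding to our solution of (4). The total link weight is $O(T)$, so
$$\Pr\big[|a(M)-\mathbb E\,a(M)|>T^{4/5}\big]=O(T^{-6/5})\qquad\text{for }a_e\in[-1,1].\tag{7}$$

**Proposition 5.4** (Reassembly). *The non-loose links of $M$ can be arranged in disjoint chains in polynomial time, apart from an expected $O(\eta^{1/4}T)$ short links and $O(\zeta^{1/4}T)$ other links.*

*Proof.* Fix a state, and let $m-1$ be its expected number of exits in $M$. Let $Z(\theta)$ be its number of entries with key at most $\theta$, minus its number of such exits. The two links of a joint are selected with equal probability, so the two counts have equal means.

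Choose $O(m^{1/4})$ integer thresholds so that every other key lies between two thresholds whose mean counts differ by at most $m^{3/4}$. By (6), each count has expected deviation $O(m^{1/2})$ at each threshold. The counts are monotone, so $\mathbb E\max_\theta|Z(\theta)|=O(m^{3/4})$.

Scan the keys upwards, with exits first in ties, and attach each entry to a waiting exit if there is one. At most $3\max_\theta|Z(\theta)|$ entries and exits remain unattached. Each spoils at most $K+1$ links. Over $R=O(T)$ states, the values of $m$ sum to $O(T)$. By concavity, the expected loss is $O(R^{1/4}T^{3/4})$. □

### 5.4. Moving the loose plans

Let $\mathcal F$ consist of the charging sets of the loose plans whose battery link lies in $M$. Let $f_\sigma(t)$ count their events of kind $\sigma$ at boundary $t$. Let $\chi_\sigma(t)\le\gamma$ count the corresponding tokens held by loose links of $M$.

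The two functions have equal means, but they may differ at most boundaries. It will be enough that their Fourier coefficients are close. We view them as functions on $\mathbb Z_T$ that vanish at $0$, and write
$$\mathrm e(x):=e^{2\pi ix/T},\qquad\hat f(r):=\frac1T\sum_tf(t)\,\mathrm e(-rt),\qquad\|f\|_2^2:=\frac1T\sum_t|f(t)|^2.$$

**Proposition 5.5** (Moving events). *For all $K,\gamma,\Lambda$ and $0<\zeta<1$, there is $\omega>0$ such that the following holds for large $T$. Let $\mathcal F$ consist of at most $2\gamma T$ charging sets for distinct batteries, with event counts $f_\sigma$. Let $\chi_\sigma$ take values in $\{0,\dots,\gamma\}$. Suppose that:*

1. *each $S\in\mathcal F$ has between $2$ and $K$ events, and both $|S|$ and $d_j-|S|$ are at least $\zeta T$;*
2. *at most $1/\zeta$ of the two-event sets have any given size;*
3. *$\|f_\sigma\|_2\le\Lambda$ and $\max_r|\hat f_\sigma(r)-\hat\chi_\sigma(r)|\le\omega$ for both kinds $\sigma$.*

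*Then a randomized polynomial-time algorithm gives new charging sets to all but an expected $\zeta T$ of these batteries. Each new set has the same size and sequence of event kinds as the old one. Together they have at most $\chi_\sigma(t)$ events of kind $\sigma$ at each boundary $t$. (proof in Appendix 1)*

Conditions 1 and 2 hold by Table 2, since $\eta\ge\zeta$. By (6), $\mathbb E f_\sigma(t)^2=O(1)$. So the norm bounds hold with probability at least $19/20$ for some $\Lambda=O(1)$. By (7) and a union bound, all Fourier differences are $O(T^{-1/5})$ with probability $1-o(1)$.

Each new set uses its battery link and one loose token link for each event. The profiles of these links again sum to its indicator. The Fourier bound at $r=0$ shows that the numbers of loose tokens and of events in $\mathcal F$ differ by $O(T^{4/5})$. Hence, if $O(\zeta T)$ batteries receive no new set, only $O(\zeta T)$ loose links remain unused.

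### 5.5. Summary of the algorithm

**Algorithm 1** Rounding with links

1. Preprocess as in Section 5.1.
2. Solve (4), and remove the overlong and overexpensive plans.
3. Round the links to a matching $M$.
4. Assemble chains by Proposition 5.4, and move the loose plans by Proposition 5.5.
5. While some period uses more than $N$ ports, omit a battery charged in that period.

*Proof of Theorem 5.1.* Since $M$ is a matching, no token or battery is used twice. By Observations 3.1 and 5.2, the output is a partial schedule. It remains to bound its cost and shortfall.

By (7), the following hold together with probability $1-o(1)$:

- $M$ holds at least $(1-\varepsilon)(B-4\varepsilon\gamma T)-T^{4/5}\ge B-7\varepsilon\gamma T$ batteries.
- In every period, the total profile of the non-short links is within $T^{4/5}$ of its mean.
- The cost of the short pieces exceeds its mean by at most $T^{4/5}z/(\varepsilon T)\le\varepsilon z/2$.

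Let $Y_t$ count the short pieces of $M$ that contain $t$. By (6),
$$\mathbb E\,(Y_t-\mathbb EY_t-\varepsilon N/2)^+\le\frac{\mathbb E(Y_t-\mathbb EY_t)^4}{(\varepsilon N/2)^3}=O(1/N).$$
Apply Markov's inequality to the sum of these excesses, to the two losses in Proposition 5.4, and to the loss in Proposition 5.5. With probability at least $3/4-o(1)$, condition 3 holds and each of the four quantities is at most 20 times the bound on its mean. Assume all these events.

Only $O(\zeta^{1/4}T)$ non-short links are unused. In each period, the number of non-short batteries being charged therefore exceeds the mean total profile of the non-short links by at most
$$O(\zeta^{1/4}T)\le\frac{\varepsilon^2\eta T}{2\rho}.$$
By (5), this adds at most $\varepsilon N/2$ ports and at most $\varepsilon z/2$ to the cost. If no non-short plan has positive weight, it adds nothing. Leaving short pieces unused only lowers both quantities.

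The mean total profile of $M$ is at most $(1-\varepsilon)N$ in each period, and its cost is at most $(1-\varepsilon)z$. The cost of the output is thus at most $z\le z^*$. Step 5 omits at most $\sum_t(Y_t-\mathbb EY_t-\varepsilon N/2)^+=O(T/N)$ batteries. The shortfall is at most
$$7\varepsilon\gamma T+O(\eta^{1/4}T)+O(T/N)\le8\varepsilon\gamma T.\qquad\square$$

## 6. Conclusion and limitations

For a fixed switching limit, the shortfall that polynomial time can guarantee is $T^{1-o(1)}$, unless P = NP. This barrier applies to every reformulation, multiplier rule and local search. For positive prices of bounded ratio, randomization nevertheless brings the shortfall below any constant multiple of $T$.

The results are asymptotic in $T$, and we report no experiments. The hard instances use long, exact charging times and many ports, so they do not predict performance on a 24-hour horizon. The constants in Theorem 5.1 come from a regularity argument and are far too large for practical use. That theorem charges a $1-\varepsilon$ fraction of the fleet when $B=\Omega(\gamma T)$, but gives no such guarantee for much smaller fleets. We do not know whether it extends to those fleets or to unbounded price ratios.

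## Appendix 1

*Proof of Proposition 5.5.* We shift the events of each set at random, reweight the outcomes towards the available tokens, and round the resulting fractional matching. Here constants in $O(\cdot)$ depend only on $K,\gamma,\Lambda,\zeta$. Put $\kappa:=\zeta/16$, and let $\delta>0$ be sufficiently small in terms of these parameters.

*Step 1: classes.* Let $S\in\mathcal F$ have events $t_1<\dots<t_k$. Put $t_0:=0$ and $t_{k+1}:=d_j$. For $0\le i\le k$, segment $i$ runs from $t_i$ to $t_{i+1}$. The segments alternate between charging and idling. By condition 1, we can choose one even and one odd segment, each of length at least $\zeta T/K$.

Define integers $b_{-1},\dots,b_{k+1}$ by $b_{-1}=b_0=b_k=b_{k+1}=0$ and
$$b_{i+1}-b_{i-1}=1\quad\text{for every segment }i\text{ other than the two chosen ones}.$$
Each parity has one free difference, so there is a unique solution. All $|b_i|$ and $|b_{i+1}-b_{i-1}|$ are at most $K$.

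The *class* of $S$ consists of $b$ and the sequence of event kinds. There are $O(1)$ classes. Let $f_{c,i}(t)$ count the sets of class $c$ with $t_i=t$.

*Step 2: regularity.* Let $W(r):=\sum_g|\hat g(r)|^2$, where $g$ ranges over all $\chi_\sigma$ and $f_{c,i}$. By Parseval's identity, $\sum_rW(r)=O(1)$. Fix a rapidly decreasing sequence $1=\theta_0>\theta_1>\cdots$. For some $m=O(\delta^{-2})$, the frequencies with $\theta_{m+1}\le W(r)<\theta_m$ have total $W$-value at most $\delta^2$.

Split each $g$ as $g^{\rm s}+g^{\rm m}+g^{\rm u}$, using the frequencies above, inside and below this band. The three parts are real, and
$$\|g^{\rm m}\|_2\le\delta,\qquad\max_r|\widehat{g^{\rm u}}(r)|\le\sqrt{\theta_{m+1}}.$$
The set $\Gamma$ of frequencies above the band has size $O(1/\theta_m)$.

By the pigeonhole principle, there is $H\subseteq\{0,\dots,T-1\}$ such that
$$h:=\max H-\min H\le\frac{\zeta T}{4K^2},\qquad|\mathrm e(rw)-1|\le\delta\theta_m\quad(r\in\Gamma,\ w\in H-H),$$
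and whose density $\alpha:=|H|/T$ is bounded below in terms of $\theta_m,\delta,\zeta,K$. We choose the sequence so that $\sqrt{\theta_{m+1}}\le\delta\alpha^2$ always holds. We choose $\omega\le\delta\theta_m$ for every possible $m$.

Let $\beta$ be the law of the difference of two independent uniform members of $H$. Then
$$\beta(w)\le\frac1{\alpha T},\qquad T\beta(w)=\sum_r\lambda_r\,\mathrm e(rw),\qquad\lambda_r\ge0,\qquad\sum_r\lambda_r=\frac1\alpha.\tag{8}$$

*Step 3: random shifts.* For a set $S$, draw $w_1,\dots,w_{k-1}$ independently from $\beta$. Put $z_i:=2hb_i+w_i$ for these indices, and $z_i:=0$ otherwise. Move event $i$ to
$$t_i':=t_i+z_{i-1}+z_i.$$

The length of segment $i$ changes by $z_{i+1}-z_{i-1}$. These changes sum to zero over each parity. An unchosen segment does not shrink, and a chosen one shrinks by at most $(2K+2)h<\zeta T/K$. So every outcome is a charging set for the same battery, with the same size and sequence of event kinds.

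Each shift $t_i'-t_i$ is a sum of $O(1)$ members of $H-H$. Hence
$$g^{\rm s}(t+t_i'-t_i)=g^{\rm s}(t)+O(\delta)\qquad\text{for all }g\text{ and }t.\tag{9}$$

Let $\tilde f_\sigma(t)$ be the expected number of shifted events of kind $\sigma$ at $t$. It is a sum of functions $f_{c,i}$, each averaged over its shift. This averaging changes $f^{\rm s}_{c,i}$ by $O(\delta)$, by (9). It does not increase $\|f^{\rm m}_{c,i}\|_2$. Every shift contains an independent summand with law $\beta$, so by (8) the average of $f^{\rm u}_{c,i}$ is at most $\delta\alpha^2/\alpha$ in absolute value.

Finally, the parts $f^{\rm s}_{c,i}$ of kind $\sigma$ sum to $\chi_\sigma^{\rm s}+O(|\Gamma|\omega)$, by condition 3. Therefore
$$\|\tilde f_\sigma-\chi^{\rm s}_\sigma\|_2=O(\delta).\tag{10}$$

*Step 4: counting.* Write $\chi_i$ for $\chi_\sigma$, where $\sigma$ is the kind of event $i$. Fix a class, an index $l$, and functions $\psi_i:\mathbb Z_T\to[0,\gamma]$ for $i\ne l$. We claim that
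$$\sum_{S\text{ in the class}}\Big|\mathbb E\Big[\big(\chi_l(t_l')-\chi_l^{\rm s}(t_l)\big)\prod_{i\ne l}\psi_i(t_i')\Big]\Big|=O(\delta T).\tag{11}$$

By (9), the difference equals $O(\delta)+\chi_l^{\rm m}(t'_l)+\chi_l^{\rm u}(t_l')$. By Cauchy–Schwarz and (10), the first two terms contribute $O(\delta T)$. It remains to treat $\chi_l^{\rm u}$.

Suppose $k\ge3$. Choose $1\le i\le k-2$ with $l\in\{i,i+1,i+2\}$, and condition on all variables except $w_i$ and $w_{i+1}$. Expand their densities by (8). The expectation becomes a combination, with total coefficient $O(\alpha^{-2})$, of averages
$$\frac1{T^2}\sum_{w,w'}u_1(w)\,u_2(w+w')\,u_3(w')=\sum_r\hat u_1(-r)\,\hat u_2(r)\,\hat u_3(-r).$$
One of the $u$'s is a translate of $\chi_l^{\rm u}$ times a character, and the other two are bounded by $\gamma$. By Cauchy–Schwarz and Parseval's identity, each average has absolute value at most $\gamma^2\delta\alpha^2$. So each set contributes $O(\delta)$.

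Suppose $k=2$. Both events then move by the same amount. Let $\Delta$ be the signed distance from event $l$ to the other event, and put
$$J_r(\Delta):=\frac1T\sum_t\mathrm e(rt)\,\chi_l^{\rm u}(t)\,\psi_{3-l}(t+\Delta).$$
By (8), the set contributes at most $\sum_r\lambda_r|J_r(\Delta)|$. Parseval's identity gives $\|J_r\|_2\le\gamma\delta\alpha^2$. Within a class, $\Delta$ determines $|S|$, so each $\Delta$ occurs at most $1/\zeta$ times by condition 2. The total is at most $\zeta^{-1}\alpha^{-1}T\gamma\delta\alpha^2=O(\delta T)$. This proves (11).

*Step 5: a fractional matching.* Discard the sets that have an event with $\chi_i^{\rm s}(t_i)<\kappa$. By (9), such an event always moves to a point where $\chi_i^{\rm s}<2\kappa$. By (10), at most $(4\kappa+O(\delta))T$ sets are discarded.

Form a hypergraph whose vertices are the retained sets and $\chi_\sigma(t)$ tokens for each $(\sigma,t)$. An edge consists of a set and one token for each event of an outcome $t'$. Give it weight $\Pr[t']/\prod_i\chi_i^{\rm s}(t_i)$. The *load* of a vertex is the total weight of its edges.

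Put $R_i:=\chi_i(t_i')/\chi_i^{\rm s}(t_i)$. The load of a set is $\mathbb E\prod_iR_i$. The denominators are at least $\kappa$, so (11) lets us replace the factors by $1$, one at a time. This gives
$$\sum_S\Big|\mathbb E\prod_iR_i-1\Big|=O(\delta T).$$

Tokens at the same $(\sigma,t)$ have equal loads. Let $I_\sigma(t)$ indicate that this load exceeds $1$. The total load of these overloaded tokens is $\sum_{S,i}\mathbb E[I_i(t_i')\prod_lR_l]$. Remove the factors with $l\ne i$ by (11), and then use (9) and (10). The total is at most
$$\sum_{\sigma,t}I_\sigma(t)\chi_\sigma(t)\frac{\tilde f_\sigma(t)}{\max\{\chi_\sigma^{\rm s}(t),\kappa\}}+O(\delta T)\le\sum_{\sigma,t}I_\sigma(t)\chi_\sigma(t)+O(\delta T).$$

The last sum is the number of overloaded tokens. So the total excess load over all vertices is $O(\delta T)$. Reducing weights to remove it leaves a fractional matching of total weight at least $|\mathcal F|-\zeta T/2$.

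*Step 6: pairs of vertices.* By (8), the edges containing a given set and a given token have total weight $O(1/(\alpha T))$.

Now fix two tokens. If $k\ge3$, any two of the forms $w_1,\ w_1+w_2,\ \dots,\ w_{k-2}+w_{k-1},\ w_{k-1}$ are linearly independent. Each such set therefore contributes $O((\alpha T)^{-2})$ to the pair. If $k=2$, the two tokens determine the size of the set. At most $1/\zeta$ such sets contribute, each with weight $O(1/(\alpha T))$.

Every pair of vertices thus has total weight $O(1/(\alpha^2T))$, which tends to zero as $T$ grows. There are at most $4\gamma T$ vertices. The proposition in Appendix 2, with $\xi=\zeta/(8\gamma)$, gives a matching of expected size at least $|\mathcal F|-\zeta T$.

The hypergraph has polynomial size. The Fourier coefficients and weights need only be computed to inverse-polynomial accuracy, so all steps take polynomial time. □

## Appendix 2

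The following is the fractional form of Rödl's nibble (see Kahn, 1996). We include a proof because we need the algorithm.

**Proposition** (Rounding with small pair weights). *For all $k$ and $\xi>0$, there is $\theta>0$ such that the following holds. Let $y$ be a fractional matching of total weight $|y|$ in a hypergraph with $n$ vertices and nonempty edges of size at most $k$. Suppose the edges through any two distinct vertices have total weight at most $\theta$. Then a randomized polynomial-time algorithm finds a matching of expected size at least $|y|-\xi n$.*

*Proof.* Fix a small $a>0$. One round proceeds as follows. Add dummy singleton edges to make every load equal to $1$, and mark each edge $e$ independently with probability $1-\exp(-ay_e)$. Select the marked original edges that meet no other marked edge. Their expected number is at least $a\exp(-a(k+1))|y|$. Then delete the vertices of all marked edges.

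For a set $V$ of at most $2k$ vertices, the edges meeting $V$ have total weight between $|V|-\binom{|V|}2\theta$ and $|V|$. So $V$ survives with probability between $\exp(-a|V|)$ and $(1+O(\theta))\exp(-a|V|)$.

Give each surviving original edge the new weight $y_e\exp(a(|e|-1))$. The expected total weight is at least $\exp(-a)|y|$. Given that a vertex survives, its new load has mean at most $1+O(\theta)$. Its variance is $O(\theta)$, because pairs of its edges that share another vertex have total product weight at most $k\theta$. Removing all excess loads therefore costs $O(\sqrt\theta\,n)$ in expectation. Pair weights grow by a factor of at most $\exp(ak)$.

After $r$ rounds, the expected number of selected edges is at least
$$\exp(-a(k+1))\,\big(1-\exp(-ar)\big)\,|y|-O_{k,a,r}(\sqrt\theta\,n).$$
Since $|y|\le n$, it suffices to choose $a$ small, then $r$ large, and then $\theta$ small. □
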